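# Block Thresholding Density Estimators under ϕ-Mixing of Finite Order

Claude

*Autonomous unpublished manuscript*

**Abstract** We estimate a bounded marginal density on $[0,1]$ when the $\phi$-mixing coefficients are computed on only $r$ observations at a time and satisfy $\sum_g (g+1)^{r-2}\phi_r(g)\le B$. We consider the maximal risk $\mathbb E\|\hat f-f\|_p^p$, $p\ge2$, over balls of $B^s_{p,p}$. When $s$ is known, the order $r=2\lceil p/2\rceil$ gives the rate of the independent case. We prove that the least order allowing adaptation over every compact range of $s$ lies between $2\lceil p^2/2\rceil$ and $4\lceil p^2/4\rceil$. It is thus exactly $p^2$ when $p$ is an even integer. For $p=2$ and every $r$, we also determine which block lengths $2^{\gamma j}$ make the BlockShrink estimator adaptive.

## 1 Introduction

A linear wavelet estimator reaches the minimax rate only if its resolution level matches the regularity of the density. Thresholding removes this defect by letting the data decide which coefficients are kept. The decision can be taken for each coefficient (Donoho et al. [8]), for each level (Kerkyacharian et al. [12]), or for blocks whose length is a power of $\log n$ (Hall et al. [10], Cai [4], Chesneau [5]). For independent data the last two methods adapt with no loss in the rate.

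For dependent data and known regularity, the optimal $L_p$ rate was obtained by Viennet [18] under $\beta$-mixing. Dedecker and Merlevède [7] obtained it with coefficients involving only two future observations. Adaptive estimators were studied by Tribouley and Viennet [17], Comte and Merlevède [6], Lerasle [15] and, up to logarithms, Gannaz and Wintenberger [9]. Badaoui and Rhomari [1] treated the BlockShrink estimator for arithmetically $\phi$-mixing processes. All these adaptive results constrain the joint law of arbitrarily many observations.

The argument of [1] has two ingredients. The variance bound involves two observations at a time, while the deviation bound for a block couples the whole sample. This suggests a question that, as far as we know, has not been considered: *how many observations must be controlled jointly for adaptation in $L_p$ to be possible?* Restrictions of this kind have been studied for the central limit theorem (Bradley and Pruss [2]) and in derandomization (see [16]).

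We answer the question with coefficients $\phi_r$ that involve $r$ observations. Let $r_*(p)$ be the least $r$ for which, under the summability condition (2) below, one estimator achieves
$$\mathbb E\|\hat f-f\|_p^p\le Cn^{-\frac{ps}{1+2s}}$$
for all regularities $s$ in any prescribed compact range. We prove that, for every real $p\ge2$,
$$2\lceil p^2/2\rceil\le r_*(p)\le4\lceil p^2/4\rceil .$$
The bounds differ by at most $2$, and they coincide when $p$ is an even integer. An order less than $p+2$ suffices when $s$ is known, so the quadratic growth is a cost of adaptation. The lower bound holds for all estimators. The upper bound is attained by a thresholding rule with two tests.

For $p=2$ we also bound the maximal risk of BlockShrink from above and below. Blocks of length $2^{j/\lfloor r/4\rfloor}$ are critical, and logarithmic blocks fail at every fixed order.

Section 2 introduces the basis and the function classes. Section 3 defines the estimators and states the results, which are proved in Section 4.

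## 2 Wavelets and Besov Space

Let $\varphi$ and $\psi$ be bounded orthonormal father and mother wavelets vanishing outside $[0,L)$, where $L$ is a power of $2$ and $\int\psi=0$. Fix $\tau$ with $2^\tau\ge L$. For $j\ge\tau$ and $0\le k<2^j$, let $\varphi_{jk}$ and $\psi_{jk}$ be the periodized dilated translates on $[0,1]$. For $j_0\ge\tau$,
$$f=\sum_k\alpha_{j_0k}\varphi_{j_0k}+\sum_{j\ge j_0}\sum_k\beta_{jk}\psi_{jk},\qquad \alpha_{jk}=\int f\varphi_{jk},\quad\beta_{jk}=\int f\psi_{jk}.$$

For $x\in\mathbb R^l$ we use the normalized norm $|x|_p=(l^{-1}\sum_k|x_k|^p)^{1/p}$, which is nondecreasing in $p$. A point lies in at most $L$ supports of a given level. Hence, for $x\in\mathbb R^{2^j}$,
$$\Big\|\sum_kx_k\psi_{jk}\Big\|_p\le C2^{j/2}|x|_p,\tag{1}$$
and the same holds for the $\varphi_{jk}$.

Fix $M_1>0$ and $M_2\ge2$, and write $\beta_j=(\beta_{jk})_k$. Let $\mathcal F(s,p)$ be the set of densities on $[0,1]$ such that
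$$\sum_{j\ge\tau}\big(2^{j(s+1/2)}|\beta_j|_p\big)^p\le M_1^p,\qquad\|f\|_\infty\le M_2 .$$
When $s$ is below the regularity of the wavelet, the first condition defines a ball of the periodic Besov space $B^s_{p,p}$. For $p=2$ this is the Sobolev space $\mathbf H^s$. Our proofs use only the coefficients, so they need no upper restriction on $s$.

For independent observations, the minimax value of $\mathbb E\|\hat f-f\|_p^p$ over $\mathcal F(s,p)$ is at least $cn^{-ps/(1+2s)}$. This is the classical consequence of Assouad's lemma; see [8].

## 3 BlockShrink Estimators

Let $X_1,\dots,X_n$ be observations of a strictly stationary process with marginal density $f$. Recall that
$$\phi(\mathcal G,\mathcal H)=\sup\{|\mathbb P(H\mid G)-\mathbb P(H)|:\ G\in\mathcal G,\ H\in\mathcal H,\ \mathbb P(G)>0\}.$$
For integers $r\ge2$ and $g\ge1$, we define the *coefficient of order $r$* by
$$\phi_r(g)=\sup\phi\big(\sigma(X_t,t\in U),\sigma(X_t,t\in V)\big).$$
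The supremum is over nonempty $U,V\subset\mathbb Z$ with $\#U+\#V\le r$ and $\min V-\max U\ge g$. We set $\phi_r(0)=1$. These coefficients are bounded by the usual ones, and $\phi_r(1)=0$ means that the process is $r$-wise independent.

Fix $B\ge1$. Our dependence assumption is
$$\sum_{g\ge0}(g+1)^{r-2}\phi_r(g)\le B.\tag{2}$$
Let $R_n(\hat f;r,s,p)$ be the supremum of $\mathbb E\|\hat f-f\|_p^p$ over the processes satisfying (2) with $f\in\mathcal F(s,p)$.

Let $0<s_0<s_1$. A sequence of estimators is *adaptive on $[s_0,s_1]$ at order $r$* if $R_n(\hat f;r,s,p)=O(n^{-ps/(1+2s)})$ for each $s\in[s_0,s_1]$. We measure the width of the range by
$$\delta=1-\frac{1+2s_0}{1+2s_1}\in(0,1),$$
and throughout the paper we put
$$q=\lfloor r/4\rfloor .$$

Let $\hat\alpha_{jk}$ and $\hat\beta_{jk}$ be the empirical coefficients. Take $j_0\ge\tau$ with $2^{j_0}$ at most a fixed power of $\log n$, and take $2^{j_1}\asymp n^{1/(1+2s_0)}$. The threshold is $\lambda=\kappa n^{-1/2}$ with a fixed $\kappa\ge\kappa_0$, where $\kappa_0$ depends only on $r$, $B$, $M_2$ and the basis.

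Split level $j$ into consecutive blocks $\mathcal B_{jK}$ of length $l_j\le2^j$. Here $l_j$ is a power of $2$ that may depend on $n$. The BlockShrink estimator is
$$f_n^b=\sum_k\hat\alpha_{j_0k}\varphi_{j_0k}+\sum_{j=j_0}^{j_1}\sum_K\sum_{k\in\mathcal B_{jK}}\hat\beta_{jk}\,I_{\{\hat b_{jK}\ge\lambda\}}\,\psi_{jk},\qquad \hat b_{jK}=\big|(\hat\beta_{jk})_{k\in\mathcal B_{jK}}\big|_2 .$$

**Theorem 1** *Let $r\ge2$ and $s\ge s_0$. There are $c,C>0$ such that, for $n$ large enough,*
$$c\Big(n^{-\frac{2s}{1+2s}}+\frac1n\max_{j_0\le j\le j_1}\frac{2^j}{l_j^{q}}\Big)\le R_n(f_n^b;r,s,2)\le C\Big(n^{-\frac{2s}{1+2s}}+\frac1n\sum_{j=j_0}^{j_1}\frac{2^j}{l_j^{q}}\Big).$$

**Corollary 1** *Let $p=2$ and $l_j\asymp2^{\gamma j}$ with $0\le\gamma\le1$. Then $f_n^b$ is adaptive on $[s_0,s_1]$ at order $r$ if and only if $\gamma\lfloor r/4\rfloor\ge\delta$. If all the $l_j$ are at most a fixed power of $\log n$, it is adaptive at no order.*

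In particular, for $l_j=2^j$ it suffices that $\phi_4(g)=O(g^{-\theta-1})$ with $\theta>2$. In [1] the full coefficients are required to satisfy this bound with $\theta>6-4/(2N+3)$, where $N$ is the regularity of the wavelet.

The next result applies to arbitrary estimators.

**Theorem 2** *Let $p\ge2$ and $1/(2p)\le s_0<s_1$. If some sequence of estimators is adaptive on $[s_0,s_1]$ at order $r$, then*
$$2\lfloor r/2\rfloor\ge p^2\delta .$$

The proof uses the estimator only on independent samples from $\mathcal F(s_0,p)$ and on $r$-wise independent samples with the uniform density.

To match this bound when $2<p<2q$, we add a second test to level-wise thresholding. Put $a=(2q-p)/(2q-2)\in(0,1)$, so that $p=2a+2q(1-a)$. Hölder's inequality gives
$$|x|_p^p\le|x|_2^{2a}\,|x|_{2q}^{p-2a}.\tag{3}$$
Let $\hat\beta'_{jk}$ be the empirical coefficient of the first $\lfloor n/2\rfloor$ observations, and $\hat\beta''_{jk}$ that of the remaining ones. Set
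$$\hat e_j=\max\Big(2^{-j}\sum_k\hat\beta'_{jk}\hat\beta''_{jk},\ \ n^{-1}2^{-j(1/2-1/p)}\Big),$$
$$\mathcal K_j=\Big\{\lambda^p\le|\hat\beta_j|_p^p\le3^p\,\hat e_j^{\,a}\,|\hat\beta_j|_{2q}^{p-2a}\Big\},\qquad f_n^*=\sum_k\hat\alpha_{j_0k}\varphi_{j_0k}+\sum_{j=j_0}^{j_1}I_{\mathcal K_j}\sum_k\hat\beta_{jk}\psi_{jk}.$$
Thus a level is kept when it is large and its size is compatible, through (3), with a debiased estimate of its energy. Interpolation between estimated power sums already appears in [12]. Here it serves to discard levels that only look large.

**Theorem 3** *Let $p>2$, and assume $2q>p$ and $8q\ge p(p-2)$. For $s\ge s_0$ and $n$ large enough,*
$$R_n(f_n^*;r,s,p)^{1/p}\le C\Big(n^{-\frac s{1+2s}}+n^{-1/2}\sum_{j=j_0}^{j_1}2^{\frac j2(1-4q/p^2)}\Big).$$
*In particular, $f_n^*$ is adaptive on $[s_0,s_1]$ at order $r$ whenever $4\lfloor r/4\rfloor\ge p^2\delta$.*

When $r\equiv0$ or $1\pmod4$ and the hypotheses of both theorems hold, Theorems 2 and 3 therefore give a necessary and sufficient condition for adaptation.

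**Corollary 2** *For $p\ge2$, let $r_*(p)$ be the least order at which every interval $[s_0,s_1]\subset(0,\infty)$ admits an adaptive sequence of estimators. Then*
$$2\lceil p^2/2\rceil\le r_*(p)\le4\lceil p^2/4\rceil .$$
*Hence $r_*(p)=4k$ if $4k-2<p^2\le4k$ for an integer $k$, and $r_*(p)=p^2$ for every even integer $p$.*

When $4k<p^2\le4k+2$, we do not decide among the three values that the bounds allow.

The theorems rest on two propositions. The first takes the place of the coupling inequality of [1]. For weights $\omega\in[0,3]^n$, put
$$Z_k^\omega=n^{-1/2}\sum_{t=1}^n\omega_t\big(\psi_{jk}(X_t)-\beta_{jk}\big).$$
The variables $Z_k=\sqrt n(\hat\beta_{jk}-\beta_{jk})$, $Z'_k=\sqrt n(\hat\beta'_{jk}-\beta_{jk})$ and $Z''_k=\sqrt n(\hat\beta''_{jk}-\beta_{jk})$ are of this form.

**Proposition 1** *Assume (2), $\|f\|_\infty\le M_2$ and $2^\tau\le2^j\le n$. Let $\Pi_k=Z_k^{\omega^1}\cdots Z_k^{\omega^d}$ with $d\le r$. The following bounds hold, with $C$ depending only on $r$, $B$, $M_2$ and the basis. They also hold with $\varphi$ in place of $\psi$.*

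*(a) We have $|\mathbb E\Pi_k|\le C$. If $\nu\ge2$ is even, $d\nu\le r$ and $\mathcal B$ is a set of $l$ indices, then*
$$\mathbb E\Big(\sum_{k\in\mathcal B}(\Pi_k-\mathbb E\Pi_k)\Big)^\nu\le Cl^{\nu/2}.$$

*(b) If $2\le\nu\le r/2$ is even, then $\mathbb E(\sum_k\theta_kZ_k^\omega)^\nu\le C(\sum_k\theta_k^2)^{\nu/2}$ for all real $\theta_k$.*

*(c) If $r\ge3$, then $|\mathbb EZ'_kZ''_k|\le C/n$.*

By (a) and (1), the linear estimator $\sum_k\hat\alpha_{jk}\varphi_{jk}$ with $2^j\asymp n^{1/(1+2s)}$ has risk $O(n^{-ps/(1+2s)})$ as soon as $r\ge2\lceil p/2\rceil$. This is the claim made above for known regularity.

The second proposition shows that an $r$-wise independent uniform sample can imitate an independent sample from another density. Fix $j\ge\tau$ and put $J=2^j/L$. For $0\le k<J$, let
$$I_k=[k/J,(k+1)/J),\qquad h_k=2^{-j/2}\psi_{j,Lk}/\|\psi\|_\infty .$$
The function $h_k$ vanishes outside the cell $I_k$, has integral zero, and satisfies $|h_k|\le1$. For $0<b\le1$ and $\varepsilon\in\{-1,0,1\}^J$, define the density
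$$f_\varepsilon=1+b\sum_k\varepsilon_kh_k\le2 .$$

Let the $\varepsilon_k$ be independent, each equal to $1$ and to $-1$ with probability $\rho/2$. Let $Q$ be the law of an $n$-sample that, given $\varepsilon$, is independent with density $f_\varepsilon$.

Finally let $m$ divide $J$, and group the cells into $J/m$ runs of $m$ consecutive cells. An event $A\subset[0,1]^n$ is *local* to a run if it is determined by the observations falling in that run, together with their indices.

**Proposition 2** *Let $r\ge2$, $0<\rho\le1/3$, $2^j\le n/(\log n)^2$ and $T:=4nb^2/J\ge1$. Let $n$ exceed an absolute constant. There is a strictly stationary, finitely dependent, $r$-wise independent process with uniform marginal law such that*
$$\mathbb P\big((X_1,\dots,X_n)\in A\big)\ge c_r\,T^{-\lfloor r/2\rfloor}(1+m\rho^2)^{-q}\Big(Q(A)-\frac1{100}\Big)$$
*for every event $A$ local to some run. The constant $c_r>0$ depends only on $r$.*

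This process is $\phi$-mixing in the usual sense, but it depends on $n$ and its range of dependence grows with $n$. Our lower bounds therefore do not conflict with results proved for a fixed sequence of full mixing coefficients.

## 4 Derivations

The constants $c$ and $C$ may change from line to line. They never depend on $n$, $j$, $l_j$ or the process. We begin with the two propositions.

**Proof of Proposition 1**

*Step 1: cumulant measures.* Let $2\le d\le r$ and $t\in\{1,\dots,n\}^d$. Let $g(t)$ be the largest gap between consecutive values of the ordered $t_i$. At most $Cn(g+1)^{d-2}$ vectors $t$ have $g(t)=g$.

For $A\subset\{1,\dots,d\}$, let $P_A$ be the law of $(X_{t_i})_{i\in A}$. Define the signed measure
$$\Gamma_t=\sum_\pi(-1)^{\#\pi-1}(\#\pi-1)!\bigotimes_{A\in\pi}P_A,$$
where $\pi$ runs over the partitions of $\{1,\dots,d\}$. For bounded functions $u_i$, the joint cumulant of the $u_i(X_{t_i})$ is $\int\prod_iu_i(x_i)\,d\Gamma_t$. We claim that, for $u\ge0$,
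$$\int u(x_i)\,d|\Gamma_t|\le\begin{cases}C\|u\|_1&\text{for every }i,\\ C\phi_r(g(t))\|u\|_1&\text{if }t_i=\min t.\end{cases}\tag{4}$$

The first bound holds because every product measure in $\Gamma_t$ has one-dimensional marginals with density $f\le M_2$. It also gives the second bound when $g(t)=0$.

If $g=g(t)\ge1$, cut the indices at a largest gap. Let $\tilde P_A$ be the product of the left and right marginals of $P_A$. The cumulant of a family made of two independent subfamilies vanishes, so replacing every $P_A$ by $\tilde P_A$ turns $\Gamma_t$ into zero. Subtract this zero measure and telescope each product. Then $\Gamma_t$ becomes a combination of boundedly many products. Each has one factor $P_A-\tilde P_A$, and its other factors are probability measures with marginal densities $f$.

The factor $P_A-\tilde P_A$ is zero unless $A$ meets both sides. In that case the definition of $\phi_r$ shows that the marginal of $|P_A-\tilde P_A|$ on the left coordinates is at most $2\phi_r(g)$ times their law. The index $i$ is on the left, so (4) follows whether or not $i\in A$.

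*Step 2: sums of cumulants.* Let $\mathrm{cum}(k_1,\dots,k_d)$ be the joint cumulant of $Z_{k_1}^{\omega^1},\dots,Z_{k_d}^{\omega^d}$, with arbitrary weights. For a set $S_i$ of indices, the function $u_i=\sum_{k\in S_i}|\psi_{jk}|$ satisfies $\|u_i\|_\infty\le C2^{j/2}$ and $\|u_i\|_1\le C2^{-j/2}\#S_i$. Apply (4) to one factor and bound the others uniformly. This gives
$$\sum_{k_1\in S_1,\dots,k_d\in S_d}|\mathrm{cum}|\le C\Big(\frac{2^j}n\Big)^{\frac d2-1}\sum_{g\ge0}(g+1)^{d-2}\min\Big(\min_i\#S_i,\ \phi_r(g)\max_i\#S_i\Big).$$
By (2) and the Cauchy–Schwarz inequality,
$$\sum_{g\ge0}(g+1)^{r/2-2}\phi_r(g)^{1/2}\le\Big(B\sum_{g\ge0}(g+1)^{-2}\Big)^{1/2}.\tag{5}$$
Since $2^j\le n$ and $\min(1,y)\le\sqrt y$, we obtain three bounds:

- (i) every cumulant of order $d\le r$ is at most $C$ in absolute value;
- (ii) for $d\le r$, the sum of $|\mathrm{cum}|$ over $\mathcal B^d$ is at most $Cl$;
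- (iii) for $d\le r/2$, this sum with one index held fixed is at most $C\sqrt l$.

*Step 3: proof of (a).* Moments are sums of products of cumulants, and the first cumulants vanish. So (i) gives $|\mathbb E\Pi_k|\le C$.

For the second assertion we use the diagram formula (Leonov and Shiryaev [13]). Arrange the factors of $\Pi_{k_1},\dots,\Pi_{k_\nu}$ in a table with $\nu$ rows and $d$ columns. By inclusion–exclusion, $\mathbb E\prod_i(\Pi_{k_i}-\mathbb E\Pi_{k_i})$ is a sum over the partitions of the table in which no row is a union of parts. Each partition contributes the product of the cumulants of its parts.

Fix such a partition, and link two rows when some part meets both. The sum over $k_1,\dots,k_\nu\in\mathcal B$ factors over the connected components, and each component has $v\ge2$ rows. It suffices to bound the factor of such a component by $Cl^{v/2}$.

Among the parts that meet at least two of its rows, let $A_1$ be a largest one. Choose $A_2,A_3,\dots$ successively, each meeting a row already met and a new row, until all $v$ rows are met. At most $v-2$ parts are added. Each is disjoint from $A_1$ and no larger, so it has at most $d\nu/2\le r/2$ elements.

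Bound the cumulants of the unchosen parts by (i). Then go through the added parts in reverse order, and sum over the indices of the rows that each one was the first to meet. By (iii), each such step costs at most $C\sqrt l$. The remaining sum, for $A_1$, is at most $Cl$ by (ii). The total is at most $Cl\cdot l^{(v-2)/2}=Cl^{v/2}$.

*Step 4: proof of (b) and (c).* We may assume $\sum\theta_k^2=1$. Then $u=\sum\theta_k\psi_{jk}$ satisfies $\|u\|_2=1$ and $\|u\|_\infty\le C2^{j/2}$. Apply the Cauchy–Schwarz inequality to an earliest coordinate and one other coordinate, and use (4) for $u^2$. This gives
$$\int\prod_{i=1}^d|u(x_i)|\,d|\Gamma_t|\le C2^{j(d-2)/2}\phi_r(g(t))^{1/2}.$$
By (5), the cumulants of $\sum\theta_kZ_k^\omega$ of order at most $r/2$ are bounded, which proves (b).

Finally, (4) gives $|\mathrm{Cov}(\psi_{jk}(X_t),\psi_{jk}(X_{t+g}))|\le C\phi_r(g)$. At most $g$ pairs at distance $g$ have one element in each half of the sample. Thus $|\mathbb EZ'_kZ''_k|\le Cn^{-1}\sum_gg\phi_r(g)$, which proves (c). ∎

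**Proof of Proposition 2**

We give the cube $\{-1,1\}^M$ its uniform probability and write $\chi_S(\sigma)=\prod_{t\in S}\sigma_t$. For a function $\mu$ on the cube, $\mu^{\le r}$ is its orthogonal projection on the span of the $\chi_S$ with $\#S\le r$. We need the following variant of a result of O'Donnell and Zhao [16, Theorem 1.1], which is proved at the end of the paper.

**Lemma 1** *If $\mu\ge0$ and $\|\mu^{\le r}\|_2\le3^{-r}$, there is a probability density $P\ge\mu$ under which the coordinates are $r$-wise independent uniform signs.*

*Step 1: reduction to signs.* Draw independent labels $\xi_1,\dots,\xi_{2n}$, uniform on $\{0,\dots,J-1\}$. Then draw signs $\sigma_1,\dots,\sigma_{2n}$ from a law to be specified. Given the labels and signs, let the $V_t$ be independent, with $V_t$ having density $J(1+\sigma_th_{\xi_t})$ on $I_{\xi_t}$. Two choices of the signs matter.

- If, given the labels, the signs are $r$-wise independent and uniform, then the $V_t$ are $r$-wise independent and uniform on $[0,1]$.
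- If, given the labels and $\varepsilon$, the signs are independent with means $b\varepsilon_{\xi_t}$, then given $\varepsilon$ the $V_t$ are independent with density $f_\varepsilon$. We call this the mixture model.

Put $\bar n=4n/J$, so that $T=\bar nb^2$. Call the labels *good* if every set $N_k=\{t:\xi_t=k\}$ has at most $\bar n$ elements. By Chernoff's bound, they fail to be good with probability at most $Je^{-2n/(3J)}\le1/100$. In that case we take independent uniform signs.

*Step 2: the signs of one run.* Fix good labels and a run $G$. On the cube of the signs whose labels belong to $G$, define for real $v$
$$Q_v=\prod_{k\in G}\Big(1+\rho\sum_{\substack{S\subset N_k\\ \#S\ge2\text{ even}}}(v/\bar n)^{\#S/2}\chi_S\Big)=\sum_{i\ge0}v^iF_i .$$
Here $F_0=1$, and $F_i$ is homogeneous of degree $2i$ and does not depend on $v$.

The function $Q_T$ is the density of these signs in the mixture model, given the labels. The function $Q_{-1}$ is also nonnegative. Indeed, $\#N_k\le\bar n$ and $\rho\le1/3$, so its $k$th factor satisfies
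$$1-\rho+\rho\,\mathrm{Re}\prod_{t\in N_k}\big(1+\sqrt{-1}\,\sigma_t/\sqrt{\bar n}\big)\ge1-\rho-\rho e^{1/2}\ge0 .$$

We now bound the norm of $F_i$ for $i\ge1$. A set $S$ occurring in $F_i$ and meeting $u$ of the sets $N_k$ has coefficient $\rho^u\bar n^{-i}$. There are at most $\binom mu\binom{i-1}{u-1}\bar n^{2i}$ such sets. Therefore
$$\|F_i\|_2^2\le\sum_{u=1}^i\binom{i-1}{u-1}(m\rho^2)^u\le(1+m\rho^2)^i .$$

Let $d=\lfloor r/2\rfloor$ and set
$$\mu=\begin{cases}wQ_T&\text{if }d=2q,\\ w\,(Q_T+T^dQ_{-1})&\text{if }d=2q+1.\end{cases}$$
In the second case the terms in $F_d$ cancel. In both cases $\mu^{\le r}$ involves only $F_0,\dots,F_{2q}$. Since $T\ge1$,
$$\|\mu^{\le r}\|_2\le2(2q+1)\,w\,T^d(1+m\rho^2)^q .$$
Choose $w$ so that the right side equals $3^{-r}$. Lemma 1 gives a density $P_G\ge wQ_T$ of $r$-wise independent uniform signs.

We use these densities independently for the different runs. Then all the signs are $r$-wise independent and uniform, given the labels.

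Let $A$ be local to $G$, and let $0\le t\le n$. Given the labels, the event $\{(V_{t+1},\dots,V_{t+n})\in A\}$ involves only variables with labels in $G$. For good labels, its conditional probability is therefore at least $w$ times that in the mixture model. Hence
$$\mathbb P\big((V_{t+1},\dots,V_{t+n})\in A\big)\ge w\,(Q(A)-1/100).\tag{6}$$

*Step 3: stationarity.* Let $(\zeta_t)_{t\in\mathbb Z}$ be independent Bernoulli variables with mean $1/(8n)$. Call $t$ a *start* if $\zeta_t=1$ and $\zeta_u=0$ for $0<|u-t|<2n$. After each start $t$, fill the positions $t+1,\dots,t+2n$ with an independent copy of $(V_1,\dots,V_{2n})$. These windows are disjoint. Fill all other positions with independent uniform variables.

The resulting process is a finite-window function of an independent identically distributed sequence, so it is stationary and finitely dependent. Given $\zeta$, any $r$ of its variables are independent and uniform, so the same holds unconditionally.

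A given $t$ is a start with probability at least $1/(16n)$, and at most one point of $\{-n,\dots,0\}$ is a start. Thus $\{1,\dots,n\}$ lies in a single window with probability at least $1/16$. We conclude by (6). ∎

**Proof of Theorem 1**

1. **Upper bound.** Fix a block of length $l=l_j$. On this block write $\theta=\sqrt n\beta$, $Y=\theta+Z$ and $\hat\theta=YI_{\{|Y|_2\ge\kappa\}}$. We have
$$|\hat\theta-\theta|_2\le2\min(|\theta|_2,\kappa)+3|Z|_2I_{\{|Z|_2>\kappa/2\}}.\tag{7}$$
Indeed, suppose first that $|Z|_2\le\kappa/2$. A kept block then has $|\theta|_2\ge\kappa/2\ge|Z|_2$, and a discarded block has $|\theta|_2\le3\kappa/2$. If $|Z|_2>\kappa/2$, the error is at most $\kappa+|Z|_2\le3|Z|_2$.

   Let $W=|Z|_2^2$. By Proposition 1(a), $\mathbb EW\le C_0$ for some $C_0\ge1$. Take $\kappa_0\ge2(2C_0)^{1/2}$. On $\{|Z|_2>\kappa/2\}$ we have $W-\mathbb EW\ge W/2\ge1$. For $q\ge1$, Proposition 1(a) with $d=2$ and $\nu=2q$ gives
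$$\mathbb E\,WI_{\{|Z|_2>\kappa/2\}}\le2\,\mathbb E(W-\mathbb EW)^{2q}\le Cl^{-q}.$$
For $q=0$ the final bound is immediate. Summing the squares of (7) over the blocks, the risk at level $j$ is at most
$$C\min(2^{-2js},2^j/n)+C2^jl_j^{-q}/n .$$
The first terms sum to $O(n^{-2s/(1+2s)})$. The linear part contributes $O(2^{j_0}/n)$, and the levels above $j_1$ contribute $O(2^{-2j_1s})$. Both are $O(n^{-2s/(1+2s)})$, because $s\ge s_0$.

2. **Lower bound.** The first term is the independent minimax bound of Section 2. For the second, fix $j\in[j_0,j_1]$ and put $l=l_j$. Apply Proposition 2 with $m=\max(1,l/L)$, $\rho=1/3$ and a large constant $T$. The conditions $b\le1$ and $2^j\le n/(\log n)^2$ hold for large $n$, uniformly in $j\le j_1$.

   For a run $G$, the indices $Lk$ with $k\in G$ lie in a single block, and different runs give different blocks. The event
$$A_G=\Big\{\sum_{k\in G}\hat\beta_{j,Lk}^2\ge l\lambda^2\Big\}$$
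is local to $G$. On $A_G$ the block is kept, and if the true density is uniform it contributes at least $l\lambda^2$ to the loss.

   Under $f_\varepsilon$ we have $\beta_{j,Lk}^2=T\varepsilon_k^2/(4nL\|\psi\|_\infty^2)$. The number of nonzero $\varepsilon_k$ in $G$ is at most $m$ and has mean $m/3$. It is therefore at least $m/6$ with probability at least $1/5$. Given $\varepsilon$, the sum $\sum_{k\in G}(\hat\beta_{j,Lk}-\beta_{j,Lk})^2$ has mean at most $2m/n$, so it is at most $4m/n$ with probability at least $1/2$.

   Since $l\le Lm$, the triangle inequality gives $Q(A_G)\ge1/10$ as soon as $T\ge24L\|\psi\|_\infty^2(2+\kappa\sqrt L)^2$. For the process of Proposition 2 we then have $\mathbb P(A_G)\ge cl^{-q}$ for every $G$. Its risk is at least
$$(J/m)\,l\lambda^2\,cl^{-q}\ge c2^jl^{-q}/n .\qquad∎$$

**Proof of Corollary 1** If $\gamma q\ge1$, the sum in Theorem 1 is $O(\log n)$ and the estimator is adaptive. If $\gamma q<1$, the sum and the maximum are both of order $n^{(1-\gamma q)/(1+2s_0)}$. This is $O(n^{1/(1+2s_1)})$ exactly when $\gamma q\ge\delta$. For logarithmic blocks, the term $j=j_1$ is $n^{1/(1+2s_0)-o(1)}$, which is too large. ∎

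**Proof of Theorem 2**

We compare the risks on two classes, as in Lepski [14] and Brown and Low [3]. The prior has about $\sqrt J$ nonzero coefficients, the critical sparsity in minimax testing [11].

Let $\hat f$ be adaptive. Let $j$ be the largest integer with $2^j\le\eta n^{1/(1+2s_0)}$, where $\eta>0$ is a small constant chosen below. Take
$$m=J,\qquad\rho=\tfrac13J^{-1/2},\qquad b=c_12^{-js_0}\rho^{-1/p}.$$
There is a single run, so every event is local.

Call $\varepsilon$ *typical* if its number $S$ of nonzero entries lies between $J\rho/2$ and $2J\rho$. Since $J\rho\to\infty$, this has probability at least $1/2$ for large $n$. The function $f_\varepsilon-1$ has coefficients only at level $j$, and
$$\big(2^{j/2}|\beta_j|_p\big)^p=\frac{b^pS}{2^j\|\psi\|_\infty^p},\qquad\|f_\varepsilon-1\|_p^p=\frac{b^pS\|\psi\|_p^p}{2^j\|\psi\|_\infty^p}.$$
As $s_0\ge1/(2p)$, we can choose $c_1,c_2>0$, independent of $\eta$, so that $b\le1$ and every typical $\varepsilon$ satisfies
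$$f_\varepsilon\in\mathcal F(s_0,p),\qquad\|f_\varepsilon-1\|_p\ge2c_22^{-js_0}.$$

Let $A=\{\|\hat f-1\|_p\ge c_22^{-js_0}\}$. For typical $\varepsilon$, we have $\|\hat f-f_\varepsilon\|_p\ge c_22^{-js_0}$ outside $A$. For an independent sample from $f_\varepsilon$, adaptivity at $s_0$ and Markov's inequality give
$$\mathbb P(A^c)\le Cn^{-\frac{ps_0}{1+2s_0}}2^{jps_0}\le C\eta^{ps_0}.$$
Fix $\eta$ so that this is at most $1/2$. Then $Q(A)\ge1/4$.

We have $m\rho^2=1/9$ and
$$T=4nb^2/J\asymp n2^{-j(1+2s_0)}\rho^{-2/p}\asymp2^{j/p}\to\infty .$$
Let $d=\lfloor r/2\rfloor$. Proposition 2 gives a process with uniform density for which $\mathbb P(A)\ge c2^{-jd/p}$. This process satisfies (2), and the uniform density belongs to $\mathcal F(s_1,p)$. Hence
$$R_n(\hat f;r,s_1,p)\ge c\,2^{-j(ps_0+d/p)}\ge c\,n^{-\frac{ps_0+d/p}{1+2s_0}}.$$
Adaptivity at $s_1$ forces
$$\frac{ps_0+d/p}{1+2s_0}\ge\frac{ps_1}{1+2s_1},\qquad\text{that is,}\qquad\frac d{p^2}\ge\frac{s_1-s_0}{1+2s_1}=\frac\delta2 .\qquad∎$$

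**Proof of Theorem 3**

Fix $j\in[j_0,j_1]$. Write $D=2^j$, $\theta=\sqrt n\beta_j$, $Y=\theta+Z$ and
$$u=|\theta|_p^p,\qquad x=|\theta|_2^2,\qquad x_0=D^{-\frac{p-2}{2p}},$$
$$\hat x=D^{-1}\sum_k(\theta_k+Z'_k)(\theta_k+Z''_k),\qquad\Delta=|\hat x-x|.$$
By homogeneity,
$$\mathcal K_j=\big\{\kappa^p\le|Y|_p^p\le3^p(\hat x\vee x_0)^a|Y|_{2q}^{p-2a}\big\}.$$
The normalized loss at this level is $\ell=|Z|_p^pI_{\mathcal K_j}+uI_{\mathcal K_j^c}$. We shall prove that
$$\mathbb E\ell\le C\big(\min(u,1)+D^{-2q/p}\big).\tag{8}$$

We need two moment bounds. First,
$$D(\hat x-x)=\sum_k\theta_k(Z'_k+Z''_k)+\sum_k(Z'_kZ''_k-\mathbb EZ'_kZ''_k)+\sum_k\mathbb EZ'_kZ''_k .$$
Apply parts (b), (a) and (c) of Proposition 1 to the three sums, with $\nu=2q$. This gives
$$\mathbb E\Delta^{2q}\le CD^{-q}(1+x)^q.\tag{9}$$

Second, let $W=|Z|_{2q}^{2q}$. Proposition 1(a) with $d=2q$ and $\nu=2$ gives $\mathrm{Var}\,W\le C/D$ and $\mathbb EW\le C_0$ for some $C_0\ge1$. The variable $\tilde W=WI_{\{W\ge2C_0\}}$ is at most $2|W-\mathbb EW|$, so
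$$\mathbb E\tilde W^2\le C/D.\tag{10}$$
Take $\kappa_0\ge2(2C_0)^{1/(2q)}$. Then $\kappa\ge2$, and
$$|Z|_p\ge\kappa/2\quad\Longrightarrow\quad W=\tilde W\ \text{ and }\ 1\le|Z|_p^p\le\tilde W^2.\tag{11}$$

1. **Large levels: $u\ge(2\kappa)^p$.** Since $\mathbb E|Z|_p^p\le C$, it remains to bound $u\,\mathbb P(\mathcal K_j^c)$.

   Suppose that $|Z|_{2q}\le|\theta|_p/2$ and $\hat x\vee x_0\ge x/2$. Then $\kappa\le|Y|_p\le\frac32|\theta|_p$ and $|\theta|_{2q}\le2|Y|_{2q}$. By (3),
$$|Y|_p^p\le(3/2)^px^a|\theta|_{2q}^{p-2a}\le3^p(\hat x\vee x_0)^a|Y|_{2q}^{p-2a},$$
so $\mathcal K_j$ occurs. Therefore
$$u\,\mathbb P(\mathcal K_j^c)\le u\,\mathbb P\big(|Z|_{2q}^p>2^{-p}u\big)+u\,I_{\{x>2x_0\}}\mathbb P(\Delta>x/2).$$
The first term is bounded, by Markov's inequality. For the second, use $u\le D^{-1}(Dx)^{p/2}$ and (9). It is at most
$$CD^{p/2-1-q}\,x^{p/2-q}(1+1/x)^q\,I_{\{x>2x_0\}} .$$
The function $x^{p/2-q}(1+1/x)^q$ is decreasing, and $x_0\le1$. So this term is at most
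$$CD^{p/2-1-q}x_0^{p/2-2q}=CD^{\frac{p(p-2)-8q}{4p}}\le C .$$

2. **Intermediate levels: $1/D\le u<(2\kappa)^p$.** On $\mathcal K_j$, either $|Z|_p\le|\theta|_p$ or $|Z|_p\ge\kappa/2$. By (11), $\ell\le u+\tilde W^2$. Then (10) gives $\mathbb E\ell\le Cu\le C\min(u,1)$.

3. **Small levels: $u<1/D$.** This is where the second test is used. All the $|\theta_k|$ are less than $1$, so $x\le1$ and $|\theta|_p\le|\theta|_{2q}\le1$. On $\mathcal K_j$ we get
$$|Z|_p\ge\kappa-1\ge\kappa/2,\qquad|Z|_p\le2|Y|_p,\qquad|Y|_{2q}\le2|Z|_{2q}.$$
Recall that $p-2a=2q(1-a)$. The second test and (11) show that, on $\mathcal K_j$,
$$1\le|Z|_p^p\le C\max(H_1,H_2),\qquad H_1=(x\vee x_0)^a\tilde W^{1-a},\quad H_2=\Delta^a\tilde W^{1-a}.$$
The exponents $2/(1-a)$ and $4q/p$ exceed $1$, so
$$|Z|_p^pI_{\mathcal K_j}\le C\big(H_1^{2/(1-a)}+H_2^{4q/p}\big).$$

   We have $2a/p+2q(1-a)/p=1$. Hölder's inequality, (9) and (10) therefore give
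$$\mathbb EH_2^{4q/p}\le(\mathbb E\Delta^{2q})^{2a/p}(\mathbb E\tilde W^2)^{2q(1-a)/p}\le CD^{-2q/p}.$$

   Next, $a/(1-a)=(2q-p)/(p-2)$ and $D^{-1}=x_0^{2p/(p-2)}$. By (10),
$$\mathbb EH_1^{2/(1-a)}\le C(x\vee x_0)^{\frac{4q-2p}{p-2}}D^{-1}\le C(x\vee x_0)^{\frac{4q}{p-2}}.$$
Here $x_0^{4q/(p-2)}=D^{-2q/p}$. Since $x\le1$ and $8q\ge p(p-2)$, we also have $x^{4q/(p-2)}\le x^{p/2}\le u$. This completes the proof of (8).

4. **Summation over the levels.** Since $2^{j/2}|\beta_j|_p\le M_12^{-js}$, Minkowski's inequality, (1) and (8) give
$$\big(\mathbb E\|f_n^*-f\|_p^p\big)^{1/p}\le C\Big(\sqrt{\tfrac{2^{j_0}}n}+\sum_{j=j_0}^{j_1}\min\Big(2^{-js},\sqrt{\tfrac{2^j}n}\Big)+2^{-j_1s}+\frac1{\sqrt n}\sum_{j=j_0}^{j_1}2^{\frac j2(1-4q/p^2)}\Big).$$
The first term is the linear part, bounded by Proposition 1(a). The first three terms are $O(n^{-s/(1+2s)})$, which proves the risk bound. If $4q\ge p^2\delta$, the last term is at most $Cn^{-1/2}2^{j_1(1-\delta)/2}\le Cn^{-s_1/(1+2s_1)}$, so $f_n^*$ is adaptive. ∎

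**Proof of Corollary 2** Apply Theorem 2 with $s_0=1$ and let $s_1\to\infty$. Then $\delta\to1$, so $2\lfloor r/2\rfloor\ge p^2$ is necessary. This is the lower bound.

For the upper bound take $r=4q$ with $q=\lceil p^2/4\rceil$. If $p=2$, apply Corollary 1 with $\gamma=1$. If $p>2$, then $2q>p$, $8q\ge p(p-2)$ and $4q\ge p^2\delta$, so Theorem 3 applies. ∎

**Proof of Lemma 1** We follow the duality argument of [16]. Bonami's inequality states that $\|F\|_4\le3^{r/2}\|F\|_2$ for every polynomial $F$ of degree at most $r$ on the cube. Together with $\|F\|_2\le\|F\|_1^{1/3}\|F\|_4^{2/3}$, it gives $\|F\|_2\le3^r\|F\|_1$. For such $F$,
$$|\mathbb E(\mu F)|\le\|\mu^{\le r}\|_2\|F\|_2\le\|F\|_1 .$$
By the Hahn–Banach theorem, there is a function $h$ with $|h|\le1$ and $h^{\le r}=\mu^{\le r}$. Put $P=1+\mu-h$. Then $P\ge\mu\ge0$ and $P^{\le r}=1$. So $P$ is a probability density whose marginals on at most $r$ coordinates are uniform. ∎
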